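# Polynomial-Time Recovery and a Matching Low-Degree Threshold for Gaussian Graphical Mixtures in Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $m$ clusters of size $n$ that mix the same $p$-dimensional Gaussian graphical models, in proportions that vary across clusters with standard deviation $\rho$. We study when this variation lets an efficient algorithm do as well as if the component labels were observed. We assume a bounded number of well-conditioned components with bounded means, pooled proportions and pairwise distances bounded below by arbitrarily small constants, and a general-position condition on the proportions. Two groups of clusters meet that condition for most directions of their difference, whatever the components are. For networks with $O(p)$ edges and $mn\le p^2$, our algorithm finds the number of components and estimates the precision matrices at the labelled rate once $\rho^4mn^2\gtrsim p^2\log^3p$. It needs no initial value, and the exponent in its running time does not depend on the number of components. Conversely, if $\rho^4mn^2+mn$ is polynomially smaller than $p^2$ and no cluster deviates by more than $O(\rho)$, low-degree polynomials cannot, in the worst case, detect that there is more than one component. The upper bound extends to denser networks and, under further conditions, to exact recovery of the groups and edges. Its constants are not explicit.

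*Key words and phrases:* Clustered data, computational threshold, Gaussian graphical models, low-degree polynomials, overlapping mixtures.

## 1. Introduction

Suppose that $p$ variables are measured on $n$ subjects in each of $m$ clusters, such as hospitals, and that the subjects belong to $K_0$ unobserved subtypes. The observations $x_{ij}$ are independent, and those in cluster $i$ have density

$$\sum_{k=1}^{K_0}\pi_{ik}f_k,\qquad f_k=N(\mu_k,\Sigma_k),\qquad \Theta_k=\Sigma_k^{-1}.\tag{1.1}$$

The nonzero off-diagonal entries of $\Theta_k$, at most $s$ in number, form the network of subtype $k$. Clusters with the same vector $\pi_i$ form a group, and $G$ is the number of groups. Write $N=mn$, with $m,p\ge2$.

This is the model of Zeng, Ma and Zhang (in press), who build on Sugasawa (2021). They show that a penalized likelihood has a local maximizer that finds $K_0$ and has error of order $\{(s+p)\log p/N\}^{1/2}$. Their result needs nearly separated components, their algorithm is guaranteed only from a start near the truth, and they leave the selection of $G$ open. Their analysis treats differences between clusters as an added difficulty. We show that these differences can make the problem computationally feasible.

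For a single sample, the theory of sparse mixtures largely concerns local solutions (Hao et al. (2018), Cai, Ma and Zhang (2019), Ren et al. (2022)) or global optimizers with no efficient algorithm (Pham, Rinaldo and Ho (2026)). Algorithms for general overlapping Gaussians exist, but the exponent of $p$ in their sample size grows with the number of components (Moitra and Valiant (2010), Bakshi et al. (2022), Chen and Kalavasis (2026)). Statistical query bounds indicate that this growth is unavoidable (Diakonikolas, Kane and Stewart (2017)). Sparse two-component mixtures already show computational gaps (Fan et al. (2018)).

The closest work on several samples is that of Lee, Gilad-Bachrach and Caruana (2013). They give a projection method for the case where the sample means span the affine hull of the component means. They also split two samples recursively when the components have disjoint supports and a classification oracle is available. The demixing results of Katz-Samuels, Blanchard and Scott (2019) need a mixing matrix of full column rank. That requirement excludes the breast cancer fit of Zeng, Ma and Zhang, which has four groups and five components.

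We prove two results, for a bounded number of well-conditioned, distinct components with bounded means and non-negligible pooled proportions. First, if the proportions are in general position, a polynomial-time procedure attains the labelled rate without an initial value or any requirement that the overlap be small. Two groups suffice for any fixed $K_0$. With boundedly many clusters and a fixed amount of heterogeneity, the sample size needed is of order $(s+p)\log p$, as it is with labels. Second, we prove a low-degree lower bound. For $s\asymp p$, $N$ polynomially below $p^2$, and groups of comparable size, the two results locate the threshold, up to logarithmic factors, at

$$\rho^2\,n\sqrt m\asymp p,$$

where $\rho$ is the standard deviation of the $\pi_i$. The purely statistical threshold is $nm\asymp p$, again up to logarithms.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

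## 2. Methods

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. Let $E_k$ denote expectation under $f_k$. Put $T(x)=(1,x^\top)^\top(1,x^\top)$, and for a Gaussian $g$ let $M(g)=\int Tg$. Define $d(f,g)=\|M(f)-M(g)\|_F$, $M_k=M(f_k)$ and $d_{kl}=d(f_k,f_l)$. Then

$$\Omega_k=M_k^{-1}=\begin{pmatrix}1+\mu_k^\top\Theta_k\mu_k&-\mu_k^\top\Theta_k\\-\Theta_k\mu_k&\Theta_k\end{pmatrix}.$$

Each $\Omega_k$, and each difference $\Omega_k-\Omega_l$, has at most $S=2s+3p+1$ nonzero entries. We take $s\le p^2$. Let $K\ge K_0$ be a known bound, and let $[\beta_1^{-1},\beta_1]$ contain the eigenvalues of every $M_k$.

### 2.1 Weighted penalized estimation

Given a weight function $h$, possibly signed, and a batch of observations, compute

$$\widetilde M=\frac{\sum h(x)T(x)}{\sum h(x)},\qquad\widehat\Omega=\mathop{\arg\min}_{\beta_1^{-1}I\preceq\Omega\preceq\beta_1I}\big\{\langle\widetilde M,\Omega\rangle-\log\det\Omega+\lambda\|\Omega\|_1\big\}.\tag{2.1}$$

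The fitted Gaussian has as precision matrix the lower right block $\widehat\Omega_{22}$, and has mean $-\widehat\Omega_{22}^{-1}\widehat\Omega_{21}$.

**Rationale.** Overlapping components cannot be separated by classifying observations. A signed weight can nevertheless reproduce the moments of a chosen set of components and cancel those of the others. Within that set, variation between clusters reveals a quadratic statistic that splits the set in two. The new statistic yields weights for the two parts, and the process repeats. Each split needs only one direction of variation, which is why two groups suffice.

### 2.2 Computation

Divide every cluster into $4K+2$ equal parts, discarding any remainder. This gives $4K+2$ independent batches. Tuning constants are fixed in the proofs.

**Step 1 (weights from contrasts).** Let $\mathcal A$ be a set of at most $K$ symmetric $(p+1)\times(p+1)$ matrices of Frobenius norm at most one. For $A\in\mathcal A$, let $a$ be its lower left column and $B$ its lower right block. Given thresholds $t>\tau$, write $B=B^\sharp+B^\circ+B^\flat$, according as the eigenvalues have modulus above $t$, in $(\tau,t]$, or at most $\tau$. Let $U$ be an orthonormal basis for the span of all the vectors $a$ and the ranges of all the $B^\sharp$. Put

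$$F(x)=\big(U^\top x,\ (x^\top B^\flat x)_{A\in\mathcal A}\big).\tag{2.2}$$

Draw a constant number of anchors $x^\circ$, each an unused observation from a uniformly chosen cluster. The list $\mathcal H(\mathcal A)$ consists of the constant 1 and all sums of at most $K$ functions $H\{F(x)-F(x^\circ)\}$. Here $H$ ranges over a finite dictionary of compactly supported splines.

**Step 2 (contrasts from weights).** Given $h$ and a batch, let $\hat h_i$ and $\widehat T_i$ be the averages of $h$ and $hT$ in cluster $i$. Let $\hat h$ and $\widehat T$ be their averages over $i$. Form the $m\times(p+1)^2$ matrix $Y$ with rows $\hat h\widehat T_i-\hat h_i\widehat T$. Three batches give $Y_1,Y_2,Y_3$. For each of the leading $\min(K,m)$ left singular vectors $v$ of $Y_1Y_2^\top$, keep the $S$ entries of $v^\top Y_3$ of largest modulus. Normalize and then symmetrize the resulting matrix to obtain a contrast.

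**Step 3 (search and selection).** Grow a tree of depth $K-1$ from $\mathcal A=\emptyset$. The children of $\mathcal A$ are the sets $\mathcal A\cup\{A\}$, where Step 2 produces $A$ from some $h\in\mathcal H(\mathcal A)$. Each depth uses its own batches. On a further batch, apply (2.1) to every weight at every node, discarding undefined fits. Form mixtures of at most $K$ fitted Gaussians, with proportions on a fixed grid, and select one by the minimum distance method on another batch. Its number of components is $\widehat K_0$.

**Step 4 (refinement).** Given fits $g_1,\dots,g_{\widehat K_0}$, let $\bar g=\sum_lg_l$ and $\omega_l=g_l/\bar g$. Find $h_k=\sum_l\omega_lq_{kl}$, with polynomials $q_{kl}$ of degree at most $2J$, such that

$$\int h_k\,q\,g_l=1(k=l)\int q\,g_l\qquad\text{for all }l\text{ and all polynomials }q\text{ of degree at most }2J.\tag{2.3}$$

This is a linear system. Take $J=2$, refit by (2.1), and repeat on random sub-batches of doubling size.

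**Step 5 (groups and edges).** Link two clusters if their averages of $(\omega_l)_l$ on a fresh batch are close. For the edges, solve (2.3) once with a larger $J$, and apply the estimator of Cai, Liu and Luo (2011) to the resulting weighted covariance matrix.

**Remark 1.** Several devices are borrowed. The recursion follows Lee, Gilad-Bachrach and Caruana (2013), and resembles the staircase mechanism of Abbe, Boix-Adserà and Misiakiewicz (2022). The spectral splitting in (2.2) is of the kind used by De, Diakonikolas and Servedio (2014). Higher-order bias correction, as in (2.3), goes back to Robins et al. (2008). Liu and Moitra (2022) also work with polynomial multiples of Gaussian densities.

## 3. Theoretical properties

Let $\bar\pi=m^{-1}\sum_i\pi_i$, and define

$$V=\frac1m\sum_{i=1}^m(\pi_i-\bar\pi)(\pi_i-\bar\pi)^\top,\qquad\rho^2=\operatorname{tr}V\le1,\qquad\rho_\infty=\max_i\|\pi_i-\bar\pi\|.$$

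For a set $\mathcal I$ of components, let $D_{\mathcal I}=\max_{k,l\in\mathcal I}d_{kl}$, and let $M_{\mathcal I}$ be the $\bar\pi$-weighted average of the $M_k$ over $\mathcal I$.

**Condition 1.** The eigenvalues of each $\Theta_k$ lie in $[\beta^{-1},\beta]$, and $\|\mu_k\|\le\beta$. Each $\Theta_k$ has at most $s$ nonzero off-diagonal entries.

**Condition 2.** $K_0\le K$, $\bar\pi_k\ge w$ for all $k$, and $d_{kl}\ge b$ for $k\ne l$.

**Condition 3.** For each $\mathcal I$ with $|\mathcal I|\ge2$, there is a symmetric $A_{\mathcal I}$ with at most $S$ nonzero entries and $\|A_{\mathcal I}\|_F\le1$ such that the vector $u_k=1(k\in\mathcal I)\langle A_{\mathcal I},M_k-M_{\mathcal I}\rangle$ satisfies

$$u^\top Vu\ge\gamma^2\rho^2D_{\mathcal I}^2.$$

Condition 1 supplies a value of $\beta_1\ge\beta$ that depends only on $\beta$. The constant $b$ may be arbitrarily small, so the components may overlap heavily. Their differences may also be spread over many entries, each of which tends to zero. Condition 3 says that every sub-mixture varies across clusters. It fails if two components occur in the same ratio everywhere while $\rho>0$, but it holds generically.

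**Proposition 1.** *Suppose that Conditions 1 and 2 hold and $K_0\ge2$.*

*(a) If $V\succeq\gamma_0^2\rho^2I$ on $\mathbf 1^\perp$, then Condition 3 holds with $\gamma=\gamma_0/(\sqrt2\beta_1^4)$. When $K_0=2$, this applies with $\gamma_0=1$.*

*(b) For any components, any $\bar\pi$ and any $\gamma>0$, there is a set of unit vectors in $\mathbf 1^\perp$, of normalized surface measure at most $C(K,\beta)\gamma$, such that Condition 3 holds whenever a leading eigenvector of $V$ lies outside it.*

With two groups and $K_0$ arbitrary, the leading eigenvector is the direction of the difference between their proportions.

**Theorem 1.** *Fix positive constants $K,\beta,b,w,\gamma,\delta,\kappa$. There are a constant $C$ and a choice of tuning constants, depending only on these, with the following property. Suppose that Conditions 1–3 hold and*

$$\rho^2N\ge C(s+p)\log p,\qquad\rho^2n\ge C,\qquad\rho^4mn^2\ge Cp^2\log^2(m)\log(mp).\tag{3.1}$$

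*If $K_0=1$, assume only $N\ge C(s+p)\log p$ and $n\ge C$. Then with probability at least $1-\delta$, the procedure, which is given $s$ but not $K_0$, $G$ or $\rho$, satisfies the following after relabelling.*

1. *(Number of components) $\widehat K_0=K_0$.*
2. *(Labelled rate) $\sum_k(\|\hat\mu_k-\mu_k\|+\|\widehat\Theta_k-\Theta_k\|_F)\le C\{(s+p)\log p/N\}^{1/2}$.*
3. *(Groups) If unequal vectors $\pi_i$ are at least $C(\log m/n)^{1/2}$ apart, then $G$ and all group memberships are recovered exactly.*
4. *(Edges) If the absolute row sums of each $\Theta_k$ are at most $\beta$ and $N\ge(S\log p)^{1+\kappa}$, then the estimates from Step 5 have entrywise error at most $C(\log p/N)^{1/2}$. Thresholding therefore recovers every network whose nonzero entries exceed twice this bound in modulus.*

*Parts 1–3 take at most $C(Np)^{a_0}$ arithmetic operations, where $a_0$ is an absolute constant. Part 4 takes at most $C(Np)^{a_0(1+1/\kappa)}$.*

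The rate in part 2 is that of the graphical lasso with observed labels (Rothman et al. (2008)). It does not involve $\rho$, because heterogeneity is used only to reach a neighbourhood of the truth. For two clusters, (3.1) reduces to $\rho^2N\gtrsim(s+p)\log p$, so the difference between their proportions may tend to zero.

For the converse, let $p\ge4K^2b^2$ be even and $2\le K_0\le K$. Fix any proportions $\pi_1,\dots,\pi_m$. Under $P_0$, all observations are $N(0,I)$. Under $P_1$, the proportions are assigned to the clusters in uniformly random order, and

$$f_k=N(0,I+v_k\Delta),\qquad v_k=k-\textstyle\sum_ll\,\bar\pi_l.$$

Here $\Delta$ is $bp^{-1/2}$ times the adjacency matrix of a uniformly random perfect matching between the two halves of the variables. If $\min_k\bar\pi_k\ge w$, these models satisfy Conditions 1 and 2 with $\beta=2$ and $s=p$. They also satisfy Condition 3 in case (a) of Proposition 1, and in case (b) with an exceptional set that does not depend on the matching.

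**Theorem 2.** *There is $C=C(K,b)$ such that the following holds for every integer $L\ge1$. If*

$$\chi=CL^{3/2}\,\frac{\rho_\infty^2n\sqrt m+\sqrt N}{p}\le\frac14,$$

*then every polynomial $\phi$ of degree at most $2L$ in the data satisfies $(E_{P_1}\phi-E_{P_0}\phi)^2\le2\chi\operatorname{Var}_{P_0}\phi$.*

**Corollary 1.** *Let $s=O(p)$ and $N\le p^2$. Then (3.1) follows from $\rho^4mn^2\ge C'p^2\log^3p$, with $C'$ large enough. If instead $\rho_\infty=O(\rho)$ and $\rho^4mn^2+N\le p^{2-a}$ for a fixed $a>0$, then every polynomial of degree at most $p^{a/4}$ has $|E_{P_1}\phi-E_{P_0}\phi|=o\{(\operatorname{Var}_{P_0}\phi)^{1/2}\}$.*

Both statements follow by substitution. Failure of low-degree polynomials is standard evidence of hardness (Kunisky, Wein and Bandeira (2022)), but it is not a proof against all polynomial-time algorithms.

**Remark 2.** The obstruction is not statistical. With exhaustive search, the conclusions of Theorem 1 hold without Condition 3 whenever $N\ge C(s+p)\log p$ and $n\ge C$; see Section S6. For example, take $s=p$, $N=p^{3/2}$ and $\rho\asymp1$. Our procedure succeeds with $p^{0.9}$ clusters. With $p^{1.1}$ clusters and the same total sample size, low-degree polynomials fail, although exhaustive search still succeeds.

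## 4. Discussion

Pooling clustered data discards information that matters for computation. In the regime of Corollary 1, a total sample size near $p$ suffices for a few large heterogeneous clusters, while low-degree methods need a sample size near $p^2$ for homogeneous ones.

The results have several limits. The dictionary and the constants come from compactness arguments, so the procedure establishes feasibility and is not proposed for routine use. We have made no numerical study. The number of components and the distance $b$ are fixed, the means are bounded in Euclidean norm, and the clusters have equal sizes. The bounds are not claimed to match when $N\ge p^2$ or $s\gg p$. We do not analyse the ECM algorithm or the information criterion of Zeng, Ma and Zhang. Whether a practical iterative method reaches the same threshold remains open.

## Supplementary Material

### S1. Preliminaries

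Constants $c,C$ depend only on the fixed constants of Theorem 1, and subscripts indicate further dependence. "With high probability" means with probability at least $1-\delta/(10K)$. Put $r_N=(S\log p/N)^{1/2}$.

Call a Gaussian *regular* if its covariance has eigenvalues in $[\beta_1^{-2},\beta_1^2]$ and its mean has norm at most $\beta_1^2$. The $f_k$ and all fits from (2.1) are regular. The following facts hold in every dimension, for regular $f$ and $g$.

**(F1)** A nonzero polynomial $q$ of degree at most $L$, where $L\ge1$, satisfies $\|q\|_{L^r(g)}\le r^{L/2}\|q\|_{L^2(g)}$ for $r\ge2$, by hypercontractivity. Also $g\{|q|\le t\|q\|_{L^2(g)}\}\le CLt^{1/L}$ (Carbery and Wright (2001)).

**(F2)** $\|\langle B,T-M(g)\rangle\|_{L^r(g)}\le Cr\|B\|_F$ for $r\ge2$. Chebyshev's inequality with $B=M(f)-M(g)$ then gives $\int\min(f,g)\le C/d(f,g)^2$.

**(F3)** $d(f,g)\asymp\|\mu_f-\mu_g\|+\|\Theta_f-\Theta_g\|_F$. By direct calculation, the quadratic $\ell=\log(f/g)$ has $\operatorname{Var}_g\ell\asymp d(f,g)^2$ and $0\le-E_g\ell\le Cd(f,g)^2$. Pinsker's inequality gives $\int|f-g|\le Cd(f,g)$.

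**(F4)** If the Laurent polynomials $\Lambda_l(z)$ have nonconstant pairwise differences, then the $e^{\Lambda_l}$ are linearly independent over the rational functions.

To see (F4), divide a shortest nontrivial relation by its first term and differentiate. By minimality, each remaining term was constant. Then $e^{\Lambda_l-\Lambda_1}$ is rational, although it has an essential singularity at $0$ or $\infty$.

**Lemma 1.** *Let $h$ be fixed, with $E_lh^4\le C_h$ and*

$$|E_lh-1(l=k)|+\|E_l\{h(T-M_k)\}\|_F\le\eta\le w/8\qquad\text{for all }l.\tag{S.1}$$

*Apply (2.1) to $N'\ge p$ independent observations from (1.1) whose average proportion for component $k$ is at least $w/2$. Take $\lambda=C_h't(\log p/N')^{1/2}$, and suppose that $\lambda\le1$. With probability at least $1-t^{-2}$,*

$$\widetilde M-M_k=\Delta_1+\Delta_2,\qquad\|\Delta_1\|_{\max}\le\lambda,\qquad\|\Delta_2\|_F\le4\eta/w,$$

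*and the fit $\hat g$ satisfies $d(\hat g,f_k)\le C(S^{1/2}\lambda+\eta)$, where $C$ does not depend on $h$.*

*Proof.* Let $\xi$ be the largest deviation from its expectation among the sample averages of $h$ and of the entries of $h(T-M_k)$. Each squared summand is at most $C(1+h^4+x_a^8+x_{a'}^8)$ for some coordinates $a,a'$. Bounding a maximum of centred sums by their Euclidean norm shows that the expected largest sum of $x_a^8$ over the sample is at most $C(N'+\sqrt{pN'})\le CN'$. Symmetrization and the maximal inequality for Rademacher sums then give $E\xi^2\le C(1+C_h)\log p/N'$.

Thus $\xi\le w\lambda/8$ with the stated probability. On this event the average of $h$ is at least $w/4$, and the decomposition follows.

On the feasible set, $-\log\det$ is $\beta_1^{-2}$-strongly convex, with gradient $-M_k$ at $\Omega_k$. Put $\Delta=\widehat\Omega-\Omega_k$. Optimality gives

$$\frac{\|\Delta\|_F^2}{2\beta_1^2}\le|\langle\Delta_1+\Delta_2,\Delta\rangle|+\lambda(\|\Omega_k\|_1-\|\widehat\Omega\|_1)\le(2S^{1/2}\lambda+4\eta/w)\|\Delta\|_F.$$

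Now use (F3). ∎

### S2. Dimension-free independence

**Lemma 2.** *Given $K',L,b',w'$, there is $c>0$, independent of $p$, with the following property. Let $g_1,\dots,g_{K'}$ be regular, with $d(g_1,g_l)\ge b'$ for $l\ge2$. Let the $q_l$ be polynomials of degree at most $L$, with $\|q_l\|_{L^2(g_l)}\le1$ and $\|q_1\|_{L^2(g_1)}\ge w'$. Then $\int|\sum_lq_lg_l|\ge c$.*

*Proof.* Otherwise there is a sequence of instances along which the integral tends to zero. Pass to a subsequence on which each $d(g_1,g_l)$ is bounded or tends to infinity. Let $\mathcal B$ index the bounded ones.

For $l\notin\mathcal B$, put $E=\{g_l<g_1\}$. By (F2), $g_l(E)+g_1(E^c)\to0$. Also $\int_E|q_l|g_l\le g_l(E)^{1/2}$. Hence $q_lg_l/g_1\to0$ in $g_1$-probability.

For $l\in\mathcal B$, the quadratic $\ell_l=\log(g_l/g_1)$ is bounded in $L^2(g_1)$ by (F3). The polynomial $q_l$ is tight under $g_1$, since

$$g_1(|q_l|>t)\le e^y/t^2+g_1(\ell_l<-y)\qquad\text{for all }y.$$

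Moreover $\sum_{l\in\mathcal B}q_le^{\ell_l}\to0$ in $g_1$-probability.

We restrict to a random ellipse, a device used by Kane (2011). Let $X$ and $X'$ be independent with law $g_1$, let $\mu$ be their mean, and put

$$X_\theta=\mu+(X-\mu)\cos\theta+(X'-\mu)\sin\theta.$$

Each $X_\theta$ has law $g_1$. The functions $q_l(X_\theta)$ and $\ell_l(X_\theta)$ are trigonometric polynomials of bounded degree. Their coefficients are fixed linear combinations of finitely many of their values, so they are tight.

Along a further subsequence, these trigonometric polynomials converge jointly in law to limits $Q_l$ and $\Lambda_l$, with $\Lambda_1=0$. Almost surely,

$$\sum_{l\in\mathcal B}Q_l(\theta)e^{\Lambda_l(\theta)}=0$$

for all rational $\theta$, and hence identically.

By (F1), $Q_1(0)\ne0$ almost surely. For $l\ne1$, the polynomial $\ell_l(X)-\ell_l(X')$ has variance bounded below, by (F3). So (F1) also gives $\Lambda_l(0)\ne\Lambda_l(\pi/2)$ almost surely. Collect the terms whose exponents differ by constants. The term $Q_1$ stands alone, which contradicts (F4) with $z=e^{i\theta}$. ∎

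### S3. Exact weights

**Lemma 3.** *Fix $J\ge2$. There is $\zeta_J>0$ such that, if regular $g_1,\dots,g_{K_0}$ satisfy $d(g_l,f_l)\le\zeta\le\zeta_J$ for all $l$, then (2.3) has a unique solution. It satisfies $E_lh_k^4\le C_J$, and the left side of (S.1) for $h_k$ is at most $C_J\zeta^J$.*

*Proof.* Take $\zeta_J\le b/4$, and let constants depend on $J$. Consider tuples $\mathbf q=(q_l)$ of polynomials of degree at most $2J$, with $\|\mathbf q\|^2=\sum_l\|q_l\|_{L^2(g_l)}^2$. Define a symmetric operator $\Gamma$ by

$$\langle\Gamma\mathbf q,\mathbf q'\rangle=\int\Big(\sum_l\omega_lq_l\Big)\Big(\sum_l\omega_lq_l'\Big)\bar g.$$

Cauchy–Schwarz and Lemma 2 give

$$\langle\Gamma\mathbf q,\mathbf q\rangle\ge K^{-1}\Big(\int\Big|\sum_lq_lg_l\Big|\Big)^2\ge c\|\mathbf q\|^2.\tag{S.2}$$

System (2.3) reads $\Gamma\mathbf q_k=\mathbf e_k$, where $\mathbf e_k$ is the constant 1 in position $k$ and zero elsewhere. It therefore has a unique solution.

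We next show that $q_{kl}$ is small when $g_l$ is far from $g_k$. Since $g_jg_l/\bar g\le\min(g_j,g_l)$, Hölder's inequality with (F1) and (F2) bounds the off-diagonal blocks by $\|\Gamma_{jl}\|\le C/d(g_j,g_l)$. Following Combes and Thomas (1973), let $W$ multiply block $l$ by $1+\theta d(g_k,g_l)$, where $\theta>0$. The triangle inequality gives $\|W\Gamma W^{-1}-\Gamma\|\le C\theta$. For a small constant $\theta$, the operator $W\Gamma W^{-1}$ thus has a bounded inverse. As $W\mathbf e_k=\mathbf e_k$, we obtain

$$\|q_{kl}\|_{L^2(g_l)}\le C/\{1+d(g_k,g_l)\}.$$

Let $q=1$, or $q=\langle B,T-M_k\rangle$ with $\|B\|_F\le1$. Then $\|q\|_{L^2(g_l)}\le C\{1+d(g_k,g_l)\}$. For any function $\psi$ and $r\ge1$, we have $\|\omega_l\psi\|_{L^r(\bar g)}\le\|\psi\|_{L^r(g_l)}$. Hence (F1) gives

$$\|h_kq\|_{L^2(\bar g)}\le C,\qquad\|h_k\|_{L^8(\bar g)}\le C.$$

Put $\ell=\log(f_l/g_l)$. By (F1) and (F3), $\|\ell\|_{L^r(g_l)}\le Cr\zeta$ for all $r\ge2$. So $\|e^{|\ell|}\|_{L^4(g_l)}\le C$ when $\zeta_J$ is small, and $E_lh_k^4\le C$ follows. The remainder $R=e^\ell-\sum_{j<J}\ell^j/j!$ satisfies $\|R\|_{L^2(g_l)}\le C\zeta^J$. Since $q\sum_{j<J}\ell^j/j!$ has degree at most $2J$, (2.3) yields

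$$\big|E_l[\{h_k-1(k=l)\}q]\big|=\Big|\int\{h_k-1(k=l)\}\,qR\,g_l\Big|\le C\zeta^J.$$

Taking the supremum over $B$, and using $E_k(T-M_k)=0$, completes the proof. ∎

In Hermite bases, $\Gamma$ has dimension $O(p^{2J})$. Its entries are expectations, under known Gaussians, of variables with bounded variance. With $(Np)^{O(J)}$ simulated draws, it is found to operator error $(Np)^{-2}$, with failure probability at most $\delta/(10KN)$. The resulting change in (S.1) is $O(1/N)$, which is absorbed in the bounds below. The same is true of solving (2.1) to inverse polynomial accuracy.

### S4. Weights from contrasts

Put $c_0=\gamma/(16K^2)$. Say that $\mathcal A$ *isolates* a nonempty set $\mathcal I$ if

$$\max_{A\in\mathcal A}|\langle A,M_k-M_l\rangle|\ge c_0d_{kl}\qquad\text{for all }k\in\mathcal I,\ l\notin\mathcal I.$$

Write $d_l=\min_{k\in\mathcal I}d_{kl}$.

**Lemma 4.** *For each $\epsilon>0$, the thresholds and dictionary in Step 1 can be chosen so that $\mathcal H(\mathcal A)$ has at most $C_\epsilon$ members, each bounded by $C_\epsilon$, and the following holds for any fixed $\mathcal A$ with high probability. For every $\mathcal I$ isolated by $\mathcal A$, some $h\in\mathcal H(\mathcal A)$ satisfies, for all $l$ and all $r\ge2$,*

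$$(1+d_l)\,|E_lh-1(l\in\mathcal I)|+\|E_l\{h(T-M_l)\}\|_F\le\epsilon,\tag{S.3}$$

$$(1+d_l)\,\|h\|_{L^r(f_l)}\le C_\epsilon r.\tag{S.4}$$

*Proof.* If $\mathcal I$ contains every component, take $h=1$. Otherwise fix $t\in(0,1]$, and suppose for now that $\|B^\circ\|_F\le c_0/2$ for every $A\in\mathcal A$.

The vector $F$ has at most $K(2+t^{-2})$ coordinates. Let $\nu_l$ and $\Xi_l$ be its mean and covariance under $f_l$. By (F2), $\Xi_l$ is bounded by $C_t$, and $\|F-\nu_l\|$ has $L^r(f_l)$ norm at most $C_tr$.

Removing $B^\circ$ changes $\langle A,M_k-M_l\rangle$ by at most $c_0d_{kl}/2$. What remains is a combination, with bounded coefficients, of differences in the first two moments of $U^\top x$ and in the mean of $x^\top B^\flat x$. Therefore

$$b\le d_{kl}\le C(\|\nu_k-\nu_l\|+\|\Xi_k-\Xi_l\|_F)\qquad(k\in\mathcal I,\ l\notin\mathcal I).\tag{S.5}$$

The anchors are independent draws from $\sum_k\bar\pi_kf_k$. With high probability they include, for every $k$, a point whose image $y_k$ under $F$ has $\|y_k-\nu_k\|\le R_t$. Here $R_t$ is a constant given by Chebyshev's inequality. By (S.5),

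$$1+d_l\le C_t(1+\|\nu_l-y_k\|)\qquad\text{for all }l\text{ and all }k\in\mathcal I.\tag{S.6}$$

*Claim.* There are $\tau(t)\in(0,t)$ and a finite dictionary with the following property. Whenever every $\|B^\flat\|\le\tau(t)$, (S.5) holds and $\|y_k-\nu_k\|\le R_t$ for all $k$, some function $h=\sum_{k\in\mathcal I}H_k(F-y_k)$, with each $H_k$ in the dictionary, satisfies (S.3).

To prove this, enumerate the compactly supported $C^2$ splines with rational knots and coefficients, in each possible dimension of $F$, beginning with zero. These approximate every smooth compactly supported function in the $C^2$ norm. If the claim fails, there is a sequence of instances whose $j$th member has $\|B^\flat\|\le1/j$ and defeats the first $j$ splines.

Pass to a subsequence along which $K_0$, $\mathcal I$ and the dimension of $F$ are fixed, each $\Xi_l$ converges, and each $\nu_l-y_k$ converges or tends to infinity in norm. Put $k$ and $l$ in the same block if $\nu_k-\nu_l$ stays bounded. In each block that meets $\mathcal I$, choose a representative $k\in\mathcal I$.

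Under $f_l$, a fixed linear combination of the coordinates of $F-\nu_l$ has the form $a^\top z+z^\top Qz-\operatorname{tr}Q$, with $z$ standard normal. Here $\|a\|$ and $\|Q\|_F$ are bounded, and $\|Q\|\to0$. Its cumulant of order $r\ge3$ is a linear combination of $\operatorname{tr}Q^r$ and $a^\top Q^{r-2}a$, so it tends to zero. Hence, for $l$ in the block of $k$, the law of $F-y_k$ converges to a possibly degenerate Gaussian $P_l^\infty$. By (S.5), the limits for members of $\mathcal I$ differ from those for nonmembers.

For distinct Gaussians $P$ and multi-indices $|\alpha|\le2$, the functionals $H\mapsto\int\partial^\alpha H\,dP$ are linearly independent. To see this, take Fourier transforms, restrict to a generic line through the origin, and apply (F4). So there is a smooth compactly supported $H_k$ such that, for all $l$ in the block,

$$\int H_k\,dP_l^\infty=1(l\in\mathcal I),\qquad\int\partial^\alpha H_k\,dP_l^\infty=0\quad(1\le|\alpha|\le2).$$

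Set $H_k=0$ for the other members of $\mathcal I$, and put $H=\sum_kH_k(\cdot-y_k)$ and $h=H(F)$.

If $l$ is in the block of a representative $k$, then $d_l$ is bounded by (S.6). If it is not, then $F-y_k$ meets the support of $H_k$ with $f_l$-probability $O(\|\nu_l-y_k\|^{-2})$, which is $o\{1/(1+d_l)\}$ by (S.6). Consequently, for every $l$,

$$(1+d_l)|E_lh-1(l\in\mathcal I)|\to0,\qquad E_l\,\partial^\alpha H(F)\to0\quad(1\le|\alpha|\le2).$$

Gaussian integration by parts gives

$$E_l\{h(x-\mu_l)\}=\Sigma_lE_l\nabla h,\qquad E_l[h\{(x-\mu_l)(x-\mu_l)^\top-\Sigma_l\}]=\Sigma_l(E_l\nabla^2h)\Sigma_l.$$

Thus the second term of (S.3) is at most $C(\|E_l\nabla h\|+\|E_l\nabla^2h\|_F)$. The chain rule produces boundedly many terms, of two kinds. In the first kind, $E_l\partial^\alpha H(F)$ multiplies $u$, $uu'^\top$ or $B^\flat$, where $u,u'$ are columns of $U$. These terms tend to zero. The second kind consists, up to constants and transposition, of

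$$B^\flat E_l(\psi x),\qquad B^\flat E_l(\psi x)u^\top,\qquad B^\flat E_l(\psi xx^\top)B'^\flat,$$

where $\psi$ is a derivative of $H$ evaluated at $F$. We have $\|E_l(\psi x)\|+\|E_l(\psi xx^\top)\|\le C\sup|\psi|$ and $\|B'^\flat\|_F\le1$. So these terms have Frobenius norm $O(\|B^\flat\|)\to0$.

The left side of (S.3) therefore tends to zero. Replacing each $H_k$ by a spline close enough in $C^2$ keeps its limit superior below $\epsilon$. This contradiction proves the claim.

Now set $t_0=1$ and $t_{j+1}=\tau(t_j)$. The squared eigenvalues of all the matrices $B$ sum to at most $K$. So for some $j\le4K/c_0^2$, the pair $(t,\tau)=(t_j,t_{j+1})$ makes every $\|B^\circ\|_F\le c_0/2$. Step 1 uses the first such pair and its dictionary. Only finitely many dictionaries can arise.

Finally, $h(x)\ne0$ forces $\|F(x)-y_k\|\le C_\epsilon$ for some $k\in\mathcal I$. By (S.6), $(1+d_l)|h|\le C_\epsilon(1+\|F-\nu_l\|)$ pointwise, which gives (S.4). ∎

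### S5. Contrasts from weights

**Lemma 5.** *There is a constant $\epsilon_0>0$ with the following property. Let $|\mathcal I|\ge2$, and let a fixed $h$, bounded by $C_\epsilon$, satisfy (S.3) and (S.4) with $\epsilon\le\epsilon_0$. Suppose that (3.1) holds with a constant large enough in terms of $\epsilon$. With high probability, Step 2 produces a contrast $A$ for which $\mathcal I$ divides into two nonempty parts with $|\langle A,M_k-M_l\rangle|\ge c_0d_{kl}$ whenever $k$ and $l$ lie in different parts.*

*Proof.* Write $D=D_{\mathcal I}\ge b$, and treat matrices as vectors where convenient.

*Signal.* Define

$$\bar M=\frac{\sum_l\bar\pi_lE_l(hT)}{\sum_l\bar\pi_lE_lh},\qquad W_l=E_l\{h(T-\bar M)\}.$$

Since $\|M_l-M_{\mathcal I}\|_F\le d_l+D$, (S.3) shows that $E_l\{h(T-M_{\mathcal I})\}$ is within $C\epsilon D$ of $1(l\in\mathcal I)(M_l-M_{\mathcal I})$. Averaging with weights $\bar\pi$ gives $\|\bar M-M_{\mathcal I}\|_F\le C\epsilon D$. Hence

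$$\|W_l-1(l\in\mathcal I)(M_l-M_{\mathcal I})\|_F\le C\epsilon D,\tag{S.7}$$

where $C$ does not depend on $h$ or $\epsilon$.

Let $\Psi$ have rows $\sum_l\pi_{il}W_l=\sum_l(\pi_{il}-\bar\pi_l)W_l$. It has rank at most $K$, and its rows sum to zero. Put $\sigma=\sqrt m\,\rho D$. By (S.7) and Condition 3, for small $\epsilon_0$,

$$\|\Psi\|_F\le C\sigma,\qquad\|\Psi A_{\mathcal I}\|\ge\gamma\sigma/2.$$

*Noise.* Replacing $T$ by $T-\bar M$ leaves $Y$ unchanged. Therefore

$$Y=\hat h\Psi+\Phi Z,\qquad\Phi=\hat hI-m^{-1}(\hat h_1,\dots,\hat h_m)^\top\mathbf 1^\top,$$

where row $z_i$ of $Z$ is the centred average of $h(T-\bar M)$ in cluster $i$. We have $\|\Phi\|\le C_\epsilon$. Also $\hat h\in[w/4,2]$ except with probability $C_\epsilon/N$.

By (F2) and (S.4), $\|h\langle B,T-\bar M\rangle\|_{L^r(f_l)}\le C_\epsilon rD\|B\|_F$. Bernstein's inequality then gives, for $r\ge2$,

$$\|\langle B,z_i\rangle\|_{L^r}\le r\varsigma\|B\|_F,\qquad\varsigma=C_\epsilon D/\sqrt n.\tag{S.8}$$

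In particular, $E\|\Psi Z^\top\|^2\le Cm\varsigma^2\sigma^2$.

For independent random vectors $y_i\in\mathbb R^{q}$, Theorem 5.1 of Tropp (2016) gives

$$E\Big\|\sum_iy_iy_i^\top\Big\|\le C\Big\{\Big\|\sum_iEy_iy_i^\top\Big\|+\log(2q)\,E\max_i\|y_i\|^2\Big\}.$$

By (S.8) and Minkowski's inequality with $r\asymp\log m$, every fixed matrix $Q$ satisfies $E\max_i\|Qz_i\|^2\le C\varsigma^2\log^2(m)\|Q\|_F^2$. Taking $y_i=z_i$ gives

$$E\|Z\|^2\le C\varsigma^2\{m+p^2\log^2(m)\log p\}.$$

Next condition on the copy $Z_2$, and take $y_i=Z_2z_i$ with $z_i$ the rows of $Z_1$. Since $E\|Z_2\|_F^2\le Cmp^2\varsigma^2$,

$$E\|Z_1Z_2^\top\|^2\le C\varsigma^2\{mE\|Z_2\|^2+\log^3(m)E\|Z_2\|_F^2\}\le C\varsigma^4\{m^2+mp^2\log^2(m)\log(mp)\}.$$

Fix any small $\eta>0$. The last two inequalities of (3.1) and Markov's inequality now give

$$\|Y_1Y_2^\top-\alpha\Psi\Psi^\top\|\le\eta\sigma^2$$

with probability as close to one as required. Here $\alpha\ge w^2/16$ is the product of the two values of $\hat h$.

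Let $P$ project onto the singular vectors used in Step 2. Weyl's inequality gives $\|(I-P)Y_1Y_2^\top\|\le\eta\sigma^2$. Thus $\|(I-P)\Psi\|^2\le2\eta\sigma^2/\alpha\le\gamma^2\sigma^2/16$ for small $\eta$. One of these singular vectors, $v$, therefore satisfies

$$|\langle A_{\mathcal I},v^\top\Psi\rangle|\ge\gamma\sigma/(4\sqrt K).$$

*Truncation.* Write $v^\top Y_3=\hat h(v^\top\Psi+R)$. Then $\|R\|_{\max}\le C_\epsilon(\|v^\top Z_3\|_{\max}+\|m^{-1/2}\mathbf 1^\top Z_3\|_{\max})$. As $Z_3$ is independent of $v$, Bernstein's inequality gives, with the required probability,

$$\|R\|_{\max}\le C_\epsilon D\{(\log p/n)^{1/2}+\log p/n\}.$$

We claim that $S^{1/2}\|R\|_{\max}\le\gamma\sigma/(16\sqrt K)$. The first inequality of (3.1) handles the first term, and also the second if $n\ge\log p$. If $n<\log p$, the third inequality forces $m\ge p$. It then makes $\rho n\sqrt m$ exceed a large multiple of $p\log p$, which suffices because $S^{1/2}\le3p$.

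The normalized truncation of $v^\top Y_3$ maximizes the inner product with $v^\top Y_3$ among matrices with at most $S$ nonzero entries and Frobenius norm at most one. Comparing it with $\pm A_{\mathcal I}$, and noting that symmetrization preserves these inner products, gives

$$\frac{\gamma\sigma}{8\sqrt K}\le\langle A,v^\top\Psi\rangle\le\sqrt{mK}\,\rho\max_l|\langle A,W_l\rangle|.$$

By (S.7), for small $\epsilon_0$, some $k\in\mathcal I$ has $|\langle A,M_k-M_{\mathcal I}\rangle|\ge\gamma D/(16K)$. The numbers $\langle A,M_l\rangle$, $l\in\mathcal I$, thus have range at least $\gamma D/(16K)$. Two consecutive ones differ by at least $c_0D$. Divide $\mathcal I$ at that gap. ∎

### S6. Proof of Theorem 1

We choose a radius $\zeta_0<b/4$ from the refinement argument below. We then choose $\epsilon$ small, and finally the constant in (3.1) large.

*Search.* We follow one path in the tree, maintaining a partition of the components whose cells are all isolated by $\mathcal A$. At the root there is one cell. If a cell has two or more members, Lemma 4 supplies its weight, and Lemma 5 supplies a child that splits it. The other cells remain isolated.

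The choice at each depth depends only on batches already used, so the lemmas apply conditionally. At depth $K_0-1$, all cells are singletons. For each $k$, Lemma 4 then gives a weight satisfying (S.1) with $\eta=2\epsilon$. By Lemma 1, the list of fits contains a Gaussian within $C\epsilon+C_\epsilon r_N\le C\epsilon$ of each $f_k$.

*Selection.* Admit the mixtures whose components are at least $b/2$ apart and whose proportions are at least $w/2$ and lie on a grid of mesh at most $\epsilon$. There are at most $C_\epsilon$ of them. By (F3), one is within $C\epsilon$ in $L^1$ of $\bar f=\sum_k\bar\pi_kf_k$.

The minimum distance estimate $\hat f$ minimizes the largest discrepancy between model and empirical probabilities of the sets $\{f>f'\}$, where $f,f'$ range over the candidates. Its $L^1$ error is at most three times the best candidate's error, plus four times the largest error in those probabilities (Devroye and Lugosi (2001), Chapter 6). The model probabilities are computed by simulation. Hoeffding's inequality gives $\int|\hat f-\bar f|\le C\epsilon$ with high probability.

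Suppose that some component of $\bar f$ or $\hat f$ is at distance at least $\zeta_0$ from every component of the other. Lemma 2 with constant polynomials then gives $\int|\hat f-\bar f|\ge c(\zeta_0)$, which is false for small $\epsilon$. Since $\zeta_0<b/4$, the two sets of components are in bijection, at distances below $\zeta_0$. This proves part 1.

*Refinement.* Divide a batch of size $N'\asymp N$ at random into sub-batches of sizes $N_j=\lfloor2^{-j-1}N'\rfloor$. Process them in the order $j=j_*,\dots,0$. At stage $j$, use Lemma 3 with $J=2$, and Lemma 1 with $t=t_*2^{j/2}$, where $t_*$ is a large constant. The failure probabilities sum to at most $2K/t_*^2$.

If the error before stage $j$ is $\zeta\le\zeta_0$, the error after it is at most

$$C_1\zeta^2+C_22^jr_N.$$

The constants $C_1$ and $C_2\ge1$ do not depend on $\zeta_0$. Choose $\zeta_0\le1$ small enough for both lemmas to apply and for $C_1\zeta_0\le1/8$. Let $j_*$ be the largest $j$ with $4C_22^jr_N\le\zeta_0$. Then $\zeta_0<8C_22^{j_*}r_N$, and downward induction shows that the error after stage $j$ is at most $2C_22^jr_N$.

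It remains to check the hypotheses of Lemma 1. The choice of $j_*$ ensures $\lambda\le1$ and $N_{j_*}\ge cNr_N\ge p$. By Chebyshev's inequality for sampling without replacement, all average proportions in all sub-batches are at least $w/2$, except with probability $C/N_{j_*}$. Stage $j=0$ and (F3) prove part 2.

*Groups.* On a fresh batch, the average of $(\omega_k)_k$ in cluster $i$ has expectation $Q\pi_i$, where $Q_{kl}=E_l\omega_k$. By (F3), $Q$ is within $Cr_N$ of the matrix $(\int g_kg_l/\bar g)$. That matrix has eigenvalues at least $c$, by (S.2). So the smallest singular value of $Q$ is at least $c/2$.

By Hoeffding's inequality, with high probability all $m$ averages lie within $C_3(\log m/n)^{1/2}$ of their expectations. Linking clusters at distance at most $2C_3(\log m/n)^{1/2}$ proves part 3.

*Edges.* Take $J=\lceil1+1/\kappa\rceil$. Since $r_N^2\le N^{-\kappa/(1+\kappa)}$, we have $r_N^J\le N^{-1/2}$. Lemmas 3 and 1 give $\|\widetilde M-M_k\|_{\max}\le C(\log p/N)^{1/2}$. The covariance matrix $\widetilde\Sigma$ read from $\widetilde M$ then satisfies $\|\widetilde\Sigma-\Sigma_k\|_{\max}\le\lambda'=C(\log p/N)^{1/2}$.

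For each coordinate vector $e_a$, minimize $\|\theta\|_1$ subject to $\|\widetilde\Sigma\theta-e_a\|_{\max}\le\beta\lambda'$. The true column $\Theta_ke_a$ is feasible, so the solution has $\|\hat\theta\|_1\le\beta$. Hence $\|\Sigma_k\hat\theta-e_a\|_{\max}\le2\beta\lambda'$, and $\|\hat\theta-\Theta_ke_a\|_{\max}\le2\beta^2\lambda'$. This proves part 4.

*Probability and cost.* The argument uses at most $10K$ high-probability events. The tree and the candidate list have constant size, and refinement has $O(\log N)$ stages. Every operation is a spectral decomposition, a convex program, a linear solve or a simulation. Each has size polynomial in $Np$ with an absolute exponent, apart from the last use of (2.3), which costs $(Np)^{O(J)}$. ∎

For Remark 2, replace the list of fits by an $\epsilon$-net of the Gaussians satisfying Condition 1. Its logarithmic size is $O\{S\log(p/\epsilon)\}$. A union bound makes the selection argument valid for $N\ge CS\log p$, and no later step uses Condition 3.

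### S7. Proof of Proposition 1

Let $k,l\in\mathcal I$ attain $D=D_{\mathcal I}$, and take $A_{\mathcal I}=(\Omega_l-\Omega_k)/\|\Omega_l-\Omega_k\|_F$. Since $\Omega_l-\Omega_k=\Omega_l(M_k-M_l)\Omega_k$,

$$\langle\Omega_l-\Omega_k,M_k-M_l\rangle\ge\beta_1^{-2}D^2,\qquad\|\Omega_l-\Omega_k\|_F\le\beta_1^2D.$$

Thus $u_k-u_l\ge\beta_1^{-4}D$. The projection $u^\circ$ of $u$ onto $\mathbf 1^\perp$ has norm at least $D/(\sqrt2\beta_1^4)$. As $V\mathbf 1=0$, part (a) follows.

If $v$ is a leading unit eigenvector of $V$, then $u^\top Vu\ge\rho^2\langle v,u^\circ\rangle^2/K$. The vector $u^\circ$ depends only on the components and $\bar\pi$. The unit vectors in $\mathbf 1^\perp$ with $|\langle v,u^\circ\rangle|<\sqrt K\gamma D$ have measure at most $CK\beta_1^4\gamma$. A union bound over $\mathcal I$ proves part (b). ∎

### S8. Proof of Theorem 2

Let $\mathcal L$ be the projection of $dP_1/dP_0$ onto polynomials of degree at most $2L$ in $L^2(P_0)$. By Cauchy–Schwarz, it suffices to show that $\|\mathcal L\|^2-1\le2\chi$.

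For symmetric $A,A'$ of operator norm at most $1/2$, the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ to $N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. The Hermite component of degree $2j$ of the first ratio is homogeneous of degree $j$ in $A$, and its odd components vanish.

Take two independent copies $(\Delta,z)$ and $(\Delta',z')$ of the matching and the component labels. Then $\|\mathcal L\|^2$ is the expected sum of the coefficients of $t^0,\dots,t^L$ in

$$\prod_{i,j}\det(I-t\,v_{z_{ij}}v_{z'_{ij}}\Delta\Delta')^{-1/2}=\exp\Big(\sum_{r\ge1}a_rt^r\Big).$$

Expanding the logarithm gives

$$a_r=\frac1r\Big(\frac{b^2}p\Big)^rR_r\operatorname{fix}(\varpi^r),\qquad R_r=\sum_{i,j}(v_{z_{ij}}v_{z'_{ij}})^r.$$

Here $\varpi$ is a uniform permutation of $p/2$ points, independent of the labels, and $\operatorname{fix}$ counts fixed points.

Write $\|\cdot\|_L$ for the $L$th moment norm. The number of $j$-cycles of $\varpi$ has all factorial moments at most one, so its $L$th moment norm is at most $L$. Therefore $\|\operatorname{fix}(\varpi^r)\|_L\le r^2L$. For $r\ge2$, the bound $|R_r|\le K^{2r}N$ gives $\|a_r\|_L\le\chi^r$.

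For $r=1$, put $\bar v_i=\sum_k\pi_{ik}v_k$. Then $\sum_i\bar v_i=0$ and $|\bar v_i|\le C\rho_\infty$. Given the two orderings of the clusters, $R_1$ is a sum of $N$ independent bounded variables. Its conditional mean is $n\sum_i\bar v_i\bar v_{\varrho(i)}$, where $\varrho$ is a uniform permutation of the clusters.

The sum $\sum_i\bar v_i\bar v_{\varrho(i)}$ has mean zero and changes by at most $C\rho_\infty^2$ under a transposition. By the bounded-difference inequality for permutations (Maurey (1979)), it is sub-Gaussian with variance proxy $Cm\rho_\infty^4$. Together with Hoeffding's inequality, this gives

$$\|R_1\|_L\le C\sqrt L\,(\rho_\infty^2n\sqrt m+\sqrt N),$$

and so $\|a_1\|_L\le\chi$.

For $1\le j\le L$, the coefficient of $t^j$ is a sum over the $2^{j-1}$ compositions $r_1+\dots+r_q=j$ of the terms $a_{r_1}\cdots a_{r_q}/q!$. Since $q\le L$, Hölder's inequality bounds the expectation of each term by $\chi^j$. Hence

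$$\|\mathcal L\|^2-1\le\sum_{j\ge1}2^{j-1}\chi^j\le2\chi.\qquad∎$$

## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property: A necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *Proc. COLT*.

Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. *Proc. STOC*.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106**, 594–607.

Cai, T. T., Ma, J. and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.* **47**, 1234–1267.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

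Chen, S. and Kalavasis, A. (2026). Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34**, 251–270.

De, A., Diakonikolas, I. and Servedio, R. A. (2014). Deterministic approximate counting for juntas of degree-2 polynomial threshold functions. *Proc. CCC*.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. New York: Springer.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Hao, B., Sun, W. W., Liu, Y. and Cheng, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *J. Mach. Learn. Res.* **18**, 7981–8038.

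Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* **20**, 389–412.

Katz-Samuels, J., Blanchard, G. and Scott, C. (2019). Decontamination of mutual contamination models. *J. Mach. Learn. Res.* **20**.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

Lee, J. D., Gilad-Bachrach, R. and Caruana, R. (2013). Using multiple samples to learn mixture models. *Proc. NIPS*. arXiv:1311.7184.

Liu, A. and Moitra, A. (2022). Learning GMMs with nearly optimal robustness guarantees. *Proc. COLT*.

Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* **288**, 679–681.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *Proc. FOCS*.

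Pham, T., Rinaldo, A. and Ho, N. (2026). Latent recovery in high-dimensional Gaussian mixtures: Sparsity and separation. arXiv:2612.08610.

Ren, M., Zhang, S., Zhang, Q. and Ma, S. (2022). Gaussian graphical model-based heterogeneity analysis via penalized fusion. *Biometrics* **78**, 524–535.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* **2**, 494–515.

Sugasawa, S. (2021). Grouped heterogeneous mixture modeling for clustered data. *J. Amer. Statist. Assoc.* **116**, 999–1010.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 173–202. Birkhäuser.

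Zeng, X., Ma, S. and Zhang, Q. (in press). Grouped heterogeneous Gaussian graphical models for high-dimensional clustered data. *Statist. Sinica*. doi:10.5705/ss.202024.0258.
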